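\documentclass[letterpaper]{article}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}{Claim}

\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\gap}{gap}

\title{Maintaining Stability in Online Coalition Formation:\\
Recourse Bounds for Symmetric Hedonic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When agents arrive one by one and are assigned to coalitions irrevocably, neither Nash stability nor individual stability can be guaranteed.
We ask how many reassignments are needed to keep a symmetric additively separable hedonic game stable after each of $n$ arrivals.
For integer utilities bounded by a constant, Nash stability takes $\Theta(n)$ amortized reassignments per arrival in the worst case, as many as starting over each time.
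Our main result is that a uniformly random arrival order reduces this to $O(\sqrt{n\log n})$ in expectation, in every such game.
The algorithm maximizes welfare, an NP-hard task, whenever the number of agents doubles, and otherwise lets the agents deviate as they please.
If the number of agents is fixed and they are replaced at random, then selfish deviations alone achieve the same rate in the long run.
Both bounds are optimal up to a factor of $O(\sqrt{\log n})$, even for algorithms that know the future and for any fixed pair of one positive and one negative utility value.
For individual stability with utility values $x$ and $-y$, where $y>x>0$, the cost under adversarial arrival is $\Theta(\sqrt n)$.
\end{abstract}

\section{Introduction}

A partition of people into teams is unlikely to last if one of them would rather be in a different team.
Hedonic games \citep{DG80} make this concern precise.
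Each agent has preferences over the coalitions that contain them, and a partition is \emph{Nash-stable} if nobody gains by changing coalitions.
It is \emph{individually stable} if nobody gains by a change that the new coalition accepts.
We study additively separable hedonic games with symmetric utilities, a standard class in which both kinds of partitions always exist \citep{BJ02}.

Since organizations acquire their members over time, \citet{FMMSZ21} proposed an online model in which each arriving agent is assigned at once and for good.
\citet{BR24} asked whether stability is attainable in this model.
For Nash stability and individual stability, their answer is negative.
As soon as one positive and one negative utility value are allowed, no randomized algorithm succeeds with probability bounded away from zero, even in symmetric games.

Hence, an organization that wants to remain stable must sometimes move its members.
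The impossibility does not tell us whether this means an occasional transfer or a complete reorganization after every hire.
We therefore keep the requirement of exact stability at all times and study the number of reassignments, or \emph{recourse}, that it takes.
Table~\ref{tab} gives an overview of our results.

\begin{table}[t]
\caption{Optimal amortized number of reassignments per arrival in symmetric games; see Section~\ref{sec:prelims} for definitions.
Here, $n$ is the number of agents and $\tilde\Theta$ indicates a gap of $O(\sqrt{\log n})$.
The last two columns are in expectation.
The last one gives the long-run rate with $m$ agents present, where the gap is $O(\sqrt{\log m})$.
The values $x,y>0$ are fixed.
Lower bounds hold for infinitely many sizes and for algorithms that know the future.}
\label{tab}
\centering
\small
\begin{tabular}{llllll}
\toprule
Stability & Utility values & Adversarial & Random & Turnover & Results\\
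\midrule
Nash & integers of size $O(1)$ & $\Theta(n)$ & $\tilde\Theta(\sqrt n)$ & $\tilde\Theta(\sqrt m)$ & \ref{thm:main}, \ref{thm:turnover}, \ref{thm:NSlower}\\
Nash & $\{x,-y\}$ & $\Theta(n)$ & $\tilde\Theta(\sqrt n)$ & $\tilde\Theta(\sqrt m)$ & \ref{thm:main}, \ref{thm:turnover}, \ref{thm:NSlower}\\
Nash & integers of size $O(n^2)$ & $\Theta(n)$ & $\Theta(n)$ & & \ref{prop:large}\\
Individual & $\{1,0,-1\}$ & $\Theta(n)$ & $\tilde\Theta(\sqrt n)$ & $\tilde\Theta(\sqrt m)$ & \ref{thm:main}, \ref{thm:turnover}, \ref{thm:ISlower}\\
Individual & $\{x,-y\}$ with $y>x$ & $\Theta(\sqrt n)$ & $O(\sqrt n)$ & & \ref{prop:cliques}, \ref{thm:cliques}\\
Both & $\{1,-n\}$ & $\Theta(\sqrt n)$ & $O(\sqrt n)$ & & \ref{prop:cliques}, \ref{thm:cliques}\\
\bottomrule
\end{tabular}
\end{table}

Under adversarial arrival, Nash stability is as expensive as it can be.
For any fixed positive and negative utility value, there are games in which a linear number of arrivals each force a linear number of reassignments.
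Our main result shows that this cannot happen on average if the game is chosen by an adversary but the agents arrive in random order.
In every symmetric game with integer utilities $u$, Nash stability can be maintained with expected total recourse
\[
O\Big(n+\sqrt{\log n}\,\sum_{i}\|u_i\|_2\Big),
\]
where $u_i$ is the vector of utilities of agent $i$.
For bounded utilities, this is $O(\sqrt{n\log n})$ per arrival, and we prove a lower bound of $\Omega(\sqrt n)$.
The algorithm intervenes only $O(\log n)$ times, each time imposing a partition of maximum welfare.
At all other times, the agents deviate selfishly and in any order.
The interventions are NP-hard to compute, so the result bounds recourse and not running time.
However, in a long-lived system whose members are replaced at random, we obtain the same rate without any intervention.

Every deviation increases welfare, so it suffices to show that little welfare is left to gain.
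This is the case if newcomers who pick their favorite coalition are on average almost as well off as the incumbents.
The difficulty is that the current partition has been fitted to the incumbents by a sequence of deviations that we do not control.
We treat this as a problem of overfitting and compare newcomers with incumbents for all partitions simultaneously.

Finally, recourse separates the two stability concepts, which are equally unattainable in the irrevocable model.
With utility values $x$ and $-y$, where $y>x>0$, individual stability costs $\Theta(\sqrt n)$ per adversarial arrival, whereas Nash stability costs $\Theta(n)$.

\section{Related Work}

Our results connect the literature on hedonic games with that on online algorithms with recourse.
We discuss both and then the sources of our techniques.

\citet{BJ02} observed that welfare is a potential function for deviations in symmetric additively separable hedonic games.
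Finding a stable partition is nevertheless PLS-complete for general utilities \citep{GS19}, and the convergence of deviation dynamics has been studied under various restrictions \citep[see, e.g.,][]{BBT22}.
For bounded integer utilities, the potential allows $O(n^2)$ deviations, which in our setting is no better than the trivial bound.
For utilities in $\{1,-\infty\}$, \citet{DMC12} show that the longest sequence of deviations has length $\Theta(n^{3/2})$.
Proposition~\ref{prop:cliques} is a direct application of their upper bound.
Their long sequences come from a bad order of deviations.
By contrast, our lower bounds apply to every way of selecting stable partitions.

The closest work is that of \citet{BR24}, whose model is the case of zero recourse.
Their positive results concern contractual stability concepts and Pareto optimality.
Much of the other work on online coalition formation aims at high welfare or low cost \citep{FMMSZ21}, also under random arrival, with dissolvable coalitions \citep{BR23,BRS25}, or with delays \citep{Coh26}.
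\citet{BK24} study stability offline when the utilities are random.
In our work, only the arrivals are random.

For utilities in $\{1,-1\}$, maximizing welfare is the NP-hard correlation clustering problem \citep{BBC04}, and Nash-stable partitions are its local optima under moves of single agents.
\citet{CLMP22} maintain an approximately optimal clustering with logarithmic recourse per vertex.
\citet{DY23} obtain approximate solutions that rarely change for several learning problems under random arrival.
Such approximation guarantees do not give exact local optimality.
Bounding recourse by the potential of a local search is a known method \citep[see, e.g.,][]{GGKKS22}, and repairing stability with few changes has been studied for matchings \citep{BCKLN20}.

Our analysis draws on the theory of sampling from dense optimization problems \citep{AVKK03,BHHS11}.
In particular, \citet{MS08} show that greedy insertion in random order extends a good partial solution to a nearly optimal one.
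They never revise an assignment, whereas we have to allow arbitrary improving revisions.
\citet{RV07} bound the cut norm of random submatrices by symmetrization and comparison inequalities, with the sum of the Euclidean norms of the columns as an error term.
Lemma~\ref{lem:gap} follows this approach and handles the unbounded number of coalitions by the Gaussian comparison used for vector-valued function classes in learning theory \citep{BM02,Mau16}.

\section{Preliminaries}\label{sec:prelims}

We write $[k]:=\{1,\dots,k\}$.

\subsection{Additively Separable Hedonic Games}

A \emph{symmetric additively separable hedonic game} (symmetric ASHG) is a pair $(N,u)$, where $N$ is a set of $n$ agents and $u\colon N\times N\to\mathbb Q$ satisfies $u(i,j)=u(j,i)$ and $u(i,i)=0$.
Agents $i$ and $j$ are \emph{friends} if $u(i,j)>0$ and \emph{enemies} if $u(i,j)<0$.
For any $C\subseteq N$, whether or not it contains $i$, let $u_i(C):=\sum_{j\in C}u(i,j)$.
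For a partition $\pi$ of a set of agents, $\pi(i)$ is the coalition of $i$ and $u_i(\pi):=u_i(\pi(i))$.
The restriction of $\pi$ to a set $M$ is denoted by $\pi[M]$.

In a \emph{$U$-ASHG}, all utilities between distinct agents belong to $U$.
The cases $U=\{1,-1\}$, $U=\{1,0,-1\}$, and $U=\{1,-n\}$ are known as \emph{friends-and-enemies games} (FEGs), \emph{friends-enemies-and-neutrals games} (FENGs), and \emph{aversion-to-enemies games} (AEGs), respectively \citep{DBHS06,BR24}.
For $M\subseteq N$, we define
\[
L(M):=\sum_{j\in M}\Big(\sum_{i\in M}u(i,j)^2\Big)^{1/2}.
\]
If all utilities lie in $[-B,B]$, then $L(M)\le B|M|^{3/2}$.

\subsection{Solution Concepts}

Agent $i$ has a \emph{Nash deviation} to $C\in\pi\cup\{\emptyset\}$ if $u_i(C)>u_i(\pi)$.
Performing it means leaving $\pi(i)$ and joining $C$.
It is an \emph{individual deviation} if, in addition, $C$ contains no enemy of $i$.
A partition is \emph{Nash-stable} (NS) if it admits no Nash deviation and \emph{individually stable} (IS) if it admits no individual deviation.
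Every NS partition is IS.
Every IS partition is \emph{individually rational}, that is, all agents have nonnegative utility.

The \emph{welfare} of $\pi$ is $W(\pi):=\frac12\sum_i u_i(\pi)$.
A Nash deviation increases $W$ by exactly the gain of the deviator, which is at least $1$ if the utilities are integers.
In particular, partitions of maximum welfare are NS.
Similarly, adding an agent $i$ to a coalition $C$ changes $W$ by $u_i(C)$.

Two friends are \emph{twins} if they have the same utility for every third agent.
In an NS partition, twins share a coalition.
Indeed, if twins $i$ and $j$ were in different coalitions $C$ and $D$, then
\[
u_i(C)\ge u_i(D)>u_j(D)\ge u_j(C)>u_i(C).
\]
The same argument applies to IS partitions if neither $C$ nor $D$ contains an enemy of the twins.

\subsection{Online Coalition Formation with Recourse}

Fix a game $(N,u)$ and let $N_t\subseteq N$ be the set of agents present at time $t$.
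We consider three models.
\begin{itemize}
\item Under \emph{adversarial arrival}, $N_t$ consists of the first $t$ agents in an arbitrary order, for $t\in[n]$.
\item Under \emph{random arrival}, this order is uniformly random.
\item Under \emph{random turnover} with $m\le n/2$ agents, $N_0$ is a uniformly random set of $m$ agents.
In each step, a present agent is replaced by an absent agent, both chosen uniformly and independently.
Hence, every $N_t$ is a uniformly random set of $m$ agents.
\end{itemize}
At time $t$, an online algorithm outputs a partition $\pi_t$ of $N_t$, knowing only the utilities among the agents seen so far.
It \emph{maintains} a solution concept if $\pi_t$ satisfies it in the game restricted to $N_t$ for every $t\ge1$.
The \emph{cost} of step $t$ is the least number of agents that have to be deleted from $N_{t-1}\cap N_t$ so that $\pi_{t-1}$ and $\pi_t$ agree on the rest.
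The \emph{recourse} is the total cost of all steps.
Thus, placing a newcomer is free and a deviation costs at most $1$.
In both arrival models, the recourse is always less than $n^2/2$.

All our lower bounds use the following observation about times $s<t$.
\begin{itemize}
\item[$(*)$] If $\ell$ disjoint pairs of agents are present from time $s$ to time $t$, and each pair is together in $\pi_s$ but separated in $\pi_t$, then the steps $s+1,\dots,t$ cost at least $\ell$ in total.
\end{itemize}
They hold for every sequence of stable partitions, even one chosen in hindsight.\footnote{We construct games for infinitely many $n$. In the arrival models, the bounds extend to all large $n$ by adding agents who are enemies of everybody, and hence alone in every individually rational partition.}

We also use two standard inequalities.
First, if $X\subseteq N$ is fixed and $M\subseteq N$ is a uniformly random set of a given size, then
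\begin{equation}\label{eq:typical}
\Big||X\cap M|-\frac{|X|\,|M|}{n}\Big|\le n^{2/3}
\end{equation}
holds with probability at least $1-2\exp(-2n^{1/3})$ \citep{Hoe63}.
Second, the Sudakov--Fernique inequality states that finite centered Gaussian processes $(X_a)$ and $(Y_a)$ with $\E(X_a-X_b)^2\le\E(Y_a-Y_b)^2$ for all $a,b$ satisfy $\E\max_aX_a\le\E\max_aY_a$ \citep[Theorem~7.2.11]{Ver18}.

\section{Results}

We first present algorithms for Nash stability, then show that their recourse is nearly optimal, and finally turn to individual stability.

\subsection{Nash Stability}

We begin with an example showing that random arrival does not help if the utilities may be large.

\begin{proposition}\label{prop:large}
There are symmetric ASHGs with integer utilities in $[-3n^2,3n^2]$ in which maintaining Nash stability under random arrival requires expected recourse $\Omega(n^2)$.
\end{proposition}

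\begin{proof}
Let $N$ consist of three sets $A$, $P$, and $S$ of $k\ge4$ agents each, and let $H:=5k^2$.
The utility between distinct agents is $1$ within $A$, $-4H$ within $P$, and $0$ within $S$.
It is $H$ between $A$ and $P$, $k+2$ between $A$ and $S$, and $-4k$ between $P$ and $S$.

Consider an NS partition at a time when more than $k/2$ agents of each set are present, including exactly $a$ agents of $A$.
These are twins and share a coalition $K$.
Agents outside $K$ have no friend in their coalition, so their utility is $0$.
Let $p:=|K\cap P|$.
Individual rationality gives $4(p-1)\le a$.
Hence, $p\le k/2$ and some present agent of $P$ is outside $K$.
As this agent does not want to join, $H(a-4p)\le4k^2<H$.
Therefore, $-4\le a-4p\le0$.

An agent of $S$ values $K$ at $k(a-4p)+2a$.
This equals $2a-k>0$ if $a\equiv3\pmod4$ and $2a-3k<0$ if $a\equiv1\pmod4$.
So $K$ contains all present agents of $S$ in the first case and none in the second.
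By $(*)$, each passage from the first case to the second costs at least $k/2$.
By \eqref{eq:typical}, with probability $1-o(1)$, each set has between $0.6k$ and $0.7k$ present agents at time $2k$.
Then, $\Omega(k)$ such passages are still to come.
\end{proof}

An upper bound must therefore depend on the size of the utilities, which we measure by $L$.
The next lemma says that no family of coalitions is much more attractive to the agents outside a random set than to those inside, even if the family is chosen after the set.

A \emph{packing} of $M\subseteq N$ is a family $\rho$ of disjoint subsets of $M$.
Let $b_i(\rho):=\max_{C\in\rho\cup\{\emptyset\}}u_i(C)$ be the utility of the best option of agent $i$.
For $\emptyset\ne Z\subsetneq M$, define
\[
\gap(M,Z):=\max_{\rho}\Big(\frac1{|M\setminus Z|}\sum_{i\in M\setminus Z}b_i(\rho)-\frac1{|Z|}\sum_{i\in Z}b_i(\rho)\Big),
\]
where $\rho$ ranges over all packings of $M$.
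The empty packing shows that $\gap(M,Z)\ge0$.

\begin{lemma}\label{lem:gap}
Let $M\subseteq N$ with $|M|=T$, let $1\le r\le T/2$, and let $Z$ be a uniformly random subset of $M$ of size $r$. Then,
\[
\E\gap(M,Z)\le4L(M)\sqrt{\frac{\ln(T+1)}{rT}}.
\]
\end{lemma}

\begin{proof}
Let $Z'$ be a uniformly random subset of $M\setminus Z$ of size $r$.
By Jensen's inequality,
\[
\E\gap(M,Z)\le\frac1r\,\E\max_\rho\Big(\sum_{i\in Z'}b_i(\rho)-\sum_{i\in Z}b_i(\rho)\Big).
\]
We can generate $(Z',Z)$ by drawing distinct agents $v_1,w_1,\dots,v_r,w_r$ uniformly from $M$ and letting independent uniform signs $\varepsilon_1,\dots,\varepsilon_r$ decide which agent of each pair goes to $Z'$ and which to $Z$.
The expression in parentheses then becomes $\sum_{\ell}\varepsilon_\ell(b_{v_\ell}(\rho)-b_{w_\ell}(\rho))$.
Maximizing its two parts separately yields
\begin{equation}\label{eq:sym}
\E\gap(M,Z)\le\frac2r\,\E\max_\rho\sum_{i\in Z}\varepsilon_ib_i(\rho)
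\le\frac{2\sqrt2}r\,\E\max_\rho\sum_{i\in Z}\gamma_ib_i(\rho).
\end{equation}
Here, the $\varepsilon_i$ are new uniform signs and the $\gamma_i$ are standard Gaussians, all independent of each other and of $Z$.
The second inequality is Jensen's inequality, since $\gamma_i$ is distributed as $\varepsilon_i|\gamma_i|$ and $\E|\gamma_i|\ge1/\sqrt2$.

Now, fix $Z$.
Every packing arises from a labeling $\lambda\colon M\to\{0,1,\dots,T\}$ by taking the sets $C_c^\lambda:=\lambda^{-1}(c)$ for $c\in[T]$.
We write $b_i(\lambda)=\max\{0,u_i(C_1^\lambda),\dots,u_i(C_T^\lambda)\}$.
Using further independent standard Gaussians $\gamma_{ic}$, define
\[
X_\lambda:=\sum_{i\in Z}\gamma_ib_i(\lambda)
\qquad\text{and}\qquad
Y_\lambda:=\sum_{i\in Z}\sum_{c\in[T]}\gamma_{ic}\,u_i(C_c^\lambda).
\]
For labelings $\lambda$ and $\mu$, we have $|b_i(\lambda)-b_i(\mu)|\le\max_c|u_i(C_c^\lambda)-u_i(C_c^\mu)|$, and hence
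\[
\E(X_\lambda-X_\mu)^2\le\sum_{i\in Z}\sum_{c\in[T]}\big(u_i(C_c^\lambda)-u_i(C_c^\mu)\big)^2=\E(Y_\lambda-Y_\mu)^2.
\]
By the Sudakov--Fernique inequality, $\E\max_\lambda X_\lambda\le\E\max_\lambda Y_\lambda$.

The process $Y$ can be maximized agent by agent.
Indeed, $Y_\lambda=\sum_{j\in M}\xi_{j,\lambda(j)}$, where $\xi_{j,0}:=0$ and $\xi_{j,c}:=\sum_{i\in Z}\gamma_{ic}u(i,j)$ for $c\in[T]$.
For fixed $j$, these are $T+1$ centered Gaussians of variance at most $s_j^2:=\sum_{i\in Z}u(i,j)^2$.
Thus,
\[
\E\max_\lambda Y_\lambda=\sum_{j\in M}\E\max_c\xi_{j,c}\le\sqrt{2\ln(T+1)}\sum_{j\in M}s_j.
\]
Finally, we average over $Z$.
Since $\E s_j^2=\frac rT\sum_{i\in M}u(i,j)^2$, we have $\E\sum_js_j\le\sqrt{r/T}\,L(M)$.
Substituting into \eqref{eq:sym} proves the lemma.
\end{proof}

We can now prove our main result, which concerns Algorithm~\ref{alg}.
The algorithm does not need to know $n$.
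Its ties and the order of its deviations may be resolved by any rule that does not depend on future arrivals.

\begin{algorithm}[t]
\caption{Maintaining Nash stability}
\label{alg}
\begin{flushleft}
\textbf{Input:} Symmetric ASHG, revealed one agent at a time\\
\textbf{Output:} Nash-stable partitions $\pi_1,\pi_2,\dots$
\end{flushleft}
\begin{algorithmic}
\FOR{$t=1,2,\dots$}
\IF{$t\in\{1,2,4,8,\dots\}$}
\STATE $\pi\leftarrow$ a partition of $N_t$ of maximum welfare
\ELSE
\STATE add the new agent $z$ to some $C\in\pi\cup\{\emptyset\}$ that maximizes $u_z(C)$
\WHILE{$\pi$ admits a Nash deviation}
\STATE perform any Nash deviation
\ENDWHILE
\ENDIF
\STATE $\pi_t\leftarrow\pi$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
In every symmetric ASHG $(N,u)$ with integer utilities, Algorithm~\ref{alg} maintains Nash stability.
Under random arrival, its expected recourse is at most
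\[
2n+72\,L(N)\sqrt{\ln(n+1)},
\]
and the expected welfare of $\pi_n$ is within $24\,L(N)\sqrt{\ln(n+1)}$ of the maximum.
In particular, if all utilities lie in $[-B,B]$ with $B\ge1$, then the expected recourse is $O(Bn\sqrt{n\log n})$.
\end{theorem}

\begin{proof}
Deviations increase welfare, so the while loop terminates, and every $\pi_t$ is NS.
We divide time into \emph{phases} $\{m,\dots,T\}$, where $m\in\{1,2,4,\dots\}$ and $T=\min\{2m-1,n\}$.
Fix a phase and condition on the set $M:=N_T$.
The order of the agents in $M$ remains uniformly random.
Let $W^*\ge0$ be the maximum welfare of a partition of $M$.
Under this conditioning, let $w_t$ be the expectation of $W(\pi_t)$ and let $\nu_t$ be the expected number of deviations in step $t$.

\begin{claim}\label{cl:phase}
It holds that $(W^*-w_T)+\sum_{t=m+1}^T\nu_t\le24\,L(M)\sqrt{\ln(T+1)}$.
\end{claim}

\begin{proof}
\renewcommand\qedsymbol{$\vartriangleleft$}
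The left-hand side is $0$ if $T=m$, so assume that $T>m$.
Then, $T\ge3$.
For $m\le t<T$, let $Z_t:=M\setminus N_t$ and $g_t:=\E\gap(M,Z_t)$.
Given everything that has happened up to time $t$, the next agent is uniform in $Z_t$.
Since $\pi_t$ is a packing of $M$, inserting this agent increases welfare in expectation by
\[
\frac1{|Z_t|}\sum_{i\in Z_t}b_i(\pi_t)
\ge\frac1t\sum_{i\in N_t}b_i(\pi_t)-\gap(M,Z_t)
\ge\frac2tW(\pi_t)-\gap(M,Z_t).
\]
Each subsequent deviation adds at least $1$.
Hence, $w_{t+1}\ge\frac{t+2}tw_t+\nu_{t+1}-g_t$, or equivalently,
\[
\frac{w_{t+1}}{(t+1)(t+2)}\ge\frac{w_t}{t(t+1)}+\frac{\nu_{t+1}-g_t}{(t+1)(t+2)}.
\]
We sum over $t$ and multiply by $T(T+1)$.
Since $1\le\frac{T(T+1)}{(t+1)(t+2)}\le4$ and $\nu_{t+1},g_t\ge0$, we obtain
\begin{equation}\label{eq:phase}
w_T\ge\frac{T(T+1)}{m(m+1)}w_m+\sum_{t=m+1}^T\nu_t-4\sum_{t=m}^{T-1}g_t.
\end{equation}

Let $\pi^*$ be a partition of $M$ with welfare $W^*$.
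By the choice of $\pi_m$, we have $W(\pi_m)\ge W(\pi^*[N_m])$.
Each pair of agents of $M$ lies in $N_m$ with probability $\frac{m(m-1)}{T(T-1)}$, so $w_m\ge\frac{m(m-1)}{T(T-1)}W^*$.
The first term on the right of \eqref{eq:phase} is therefore at least
\[
\frac{m-1}{m+1}W^*=W^*-\frac{2W^*}{m+1}\ge W^*-L(M).
\]
For the last step, note that $2W^*\le\sum_{i,j\in M}|u(i,j)|\le\sqrt T\,L(M)$ by the Cauchy--Schwarz inequality, and that $\sqrt T\le m+1$.

The set $Z_t$ is a uniformly random subset of $M$ of size $T-t\le T-m\le T/2$.
So Lemma~\ref{lem:gap} gives
\[
\sum_{t=m}^{T-1}g_t\le4L(M)\sqrt{\frac{\ln(T+1)}T}\sum_{r=1}^{T-m}\frac1{\sqrt r}\le4\sqrt2\,L(M)\sqrt{\ln(T+1)}.
\]
The claim follows from \eqref{eq:phase} because $\ln(T+1)\ge1$ and $1+16\sqrt2<24$.
\end{proof}

Both terms on the left-hand side of Claim~\ref{cl:phase} are nonnegative.
Applied to the last phase, where $M=N$, the claim gives the welfare guarantee.
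For the recourse, we remove the conditioning.
Each agent lies in $N_T$ with probability $T/n$, so $\E L(N_T)\le\frac TnL(N)$.
The values of $T$ over all phases sum to at most $3n$.
Hence, the expected total number of deviations is at most $72\,L(N)\sqrt{\ln(n+1)}$.
The first step of a phase costs less than $m$, and these costs sum to at most $2n$.
\end{proof}

Theorem~\ref{thm:main} applies to symmetric FEGs and FENGs and, after scaling, to symmetric $U$-ASHGs for every fixed finite $U\subseteq\mathbb Q$.
It also adapts to sparse games.
If the utilities are bounded integers and every agent has at most $d\ge1$ nonzero utilities, then the amortized bound is $O(\sqrt{d\log n})$.

The algorithm maximizes welfare only to ensure that the agents do not slowly climb from a poor local optimum to a good one.
When the number of agents is fixed, such a climb can be spread over the lifetime of the system.
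Consider the \emph{selfish dynamics} under random turnover.
In each step, the departing agent is removed, the newcomer joins a best coalition (possibly the empty one), and Nash deviations are performed until none is left.
As before, all choices may follow any rule that does not depend on future replacements.

\begin{theorem}\label{thm:turnover}
Consider a symmetric ASHG with integer utilities in $[-B,B]$ under random turnover with $m$ agents.
From any initial partition, the selfish dynamics maintains Nash stability, and the expected number of deviations in the first $\tau$ steps is at most
\[
Bm^2+9B\tau\sqrt{m\ln(2m+1)}.
\]
\end{theorem}

\begin{proof}
Condition on everything up to time $t$.
The departure of an agent $v$ lowers welfare by $u_v(\pi_t)\le b_v(\pi_t)$.
Since it changes the value of any coalition by at most $B$, inserting the newcomer $z$ raises welfare by at least $b_z(\pi_t)-B$.

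Let $Z$ be a uniformly random set of $m$ absent agents and let $M:=N_t\cup Z$.
Then, $v$ is uniform in $M\setminus Z$, and $z$ is distributed as a uniform element of $Z$.
Therefore, the conditional expectation of $b_v(\pi_t)-b_z(\pi_t)$ is at most that of $\gap(M,Z)$.

Now, remove the conditioning.
As $N_t$ is uniformly random, $Z$ is a uniformly random half of $M$ once $M$ is given.
Lemma~\ref{lem:gap} with $T=2m$, $r=m$, and $L(M)\le B(2m)^{3/2}$ yields $\E\gap(M,Z)\le8B\sqrt{m\ln(2m+1)}$.
Each deviation adds at least $1$ to the welfare, so the expected number of deviations in step $t+1$ is at most
\[
\E W(\pi_{t+1})-\E W(\pi_t)+B+8B\sqrt{m\ln(2m+1)}.
\]
The theorem follows by summing over $t$, because $|W(\pi_t)|\le Bm^2/2$ at all times.
\end{proof}

For constant $B$ and $\tau\ge m^{3/2}$, this gives $O(\sqrt{m\log m})$ reassignments per step.
Each step takes polynomial time, since it contains at most $Bm^2$ deviations.

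\subsection{Lower Bounds for Nash Stability}

Our lower bounds use games in which the coalition of many agents is determined by which of two groups currently has more members.
An adversary can reverse the majority after a constant number of arrivals.
In a random order, the majority is reversed about $\sqrt n$ times.

Consider a family of symmetric games with a parameter $k\to\infty$.
The agents form a fixed number of classes, and each class $X$ has $c_Xk$ agents for a fixed positive integer $c_X$.
Call $M\subseteq N$ \emph{typical} if $|M|\ge n/3$ and \eqref{eq:typical} holds for every class $X$.
The family is a \emph{switch} for $\alpha\in\{\mathrm{NS},\mathrm{IS}\}$ if it has distinct classes $A_0,A_1,A_2,S_1$ with $|A_1|=|A_2|=k$ such that the following holds for all large $k$.
In every $\alpha$ partition of a typical set $M$,
\begin{itemize}
\item the agents of $A_0\cap M$ share a coalition $K$,
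\item if $|A_1\cap M|>|A_2\cap M|$, then $|K\cap S_1|\ge k/4$, and
\item if $|A_1\cap M|<|A_2\cap M|$, then $K\cap S_1=\emptyset$.
\end{itemize}

\begin{lemma}\label{lem:switch}
In a switch for $\alpha$, maintaining $\alpha$ requires
\begin{enumerate}
\item recourse $\Omega(n^2)$ for some arrival order,
\item expected recourse $\Omega(n^{3/2})$ under random arrival, and
\item expected recourse $\Omega(\tau\sqrt m)$ in $\tau\ge3$ steps of random turnover with $m=\lfloor n/2\rfloor$ agents.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Delta_t:=|A_1\cap N_t|-|A_2\cap N_t|$.
A \emph{reversal} is a time interval $[s,t]$ such that $N_s$ and $N_t$ are typical and $\Delta_s>0>\Delta_t$.
For large $k$, a typical set contains at least $k/4$ agents of $A_0$.
Pairing these with agents of $S_1$ and applying $(*)$, we see that a reversal costs at least $k/4$ in the arrival models.
Under turnover, it costs at least $k/4-(t-s)$, since each departure destroys at most one pair.
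As $n=\Theta(k)$, it remains to count reversals that have no steps in common.

For the first statement, let the agents arrive in $k$ rounds, each containing $c_X$ agents of every class $X$.
The agent of $A_1$ precedes the agent of $A_2$ in odd rounds and follows this agent in even rounds.
Then, $\Delta_t$ runs cyclically through the values $1,0,-1,0$, and $N_t$ is typical for all $t\ge n/3$.
This gives $\Omega(k)$ reversals.

For the second statement, look only at the $2k$ arrivals from $A_1\cup A_2$.
For $k/2\le j<k$, let $E_j$ be the event that the first $2j$ of them are split evenly and that those numbered $2j$ and $2j+1$ belong to $A_2$.
In this event, $\Delta$ is $1$ after arrival number $2j-1$ and $-1$ after arrival number $2j+1$.
Using $4^j/(2\sqrt j)\le\binom{2j}j\le4^j/\sqrt j$, we get
\[
\mathbb P(E_j)=\frac14\binom{2j}j\binom{2k-2j}{k-j}\Big/\binom{2k}k\ge\frac1{8\sqrt k}.
\]
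With probability $1-o(1/n)$, inequality \eqref{eq:typical} holds for all classes and all sets $N_t$.
In that case, arrival number $2j-1\ge k-1$ occurs after time $n/3$, so every $E_j$ that occurs yields a reversal.
These reversals have no steps in common, and their expected number is $\Omega(\sqrt k)$.

For the third statement, fix $t$.
Given that $N_t$ contains exactly $h$ agents of $A_1\cup A_2$, the probability that $|\Delta_t|\le1$ is at least
\[
\binom h{\lfloor h/2\rfloor}\binom{2k-h}{k-\lfloor h/2\rfloor}\Big/\binom{2k}k=\Omega(1/\sqrt k).
\]
Hence, with probability $\Omega(1/\sqrt k)$, the set $N_t$ is typical and $|\Delta_t|\le1$.
Then, both $A_1$ and $A_2$ have $\Omega(k)$ present and $\Omega(k)$ absent agents.
So, with constant probability, the next three steps change $\Delta$ by $+2$, $-2$, and $-2$.
The probability that $N_{t+1}$ or $N_{t+3}$ is not typical is $o(1/n)$.
Thus, $[t+1,t+3]$ is a reversal with probability $\Omega(1/\sqrt k)$.
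Summing over $t=0,3,6,\dots$ completes the proof.
\end{proof}

It is not obvious that a switch exists without neutral agents.
Agents who are friends with each other tend to stay together, and a majority of one is then too weak to move them.
We instead use mutual enemies who compete for a limited number of places in one coalition.

\begin{theorem}\label{thm:NSlower}
For all fixed rational $x,y>0$, there is a switch for NS consisting of symmetric $\{x,-y\}$-ASHGs.
Hence, the three lower bounds of Lemma~\ref{lem:switch} hold for Nash stability in these games, and in particular in symmetric FEGs.
\end{theorem}

\begin{proof}
By scaling, we may assume that $x$ and $y$ are integers.
There are six classes, of sizes
\[
|A_0|=36xyk,\qquad|A_1|=|A_2|=k,\qquad|S_0|=(36x^2-2)k,\qquad|S_1|=|S_2|=3xk.
\]
The agents in $A:=A_0\cup A_1\cup A_2$ are mutual friends, and those in $S:=S_0\cup S_1\cup S_2$ are mutual enemies.
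The agents of $A_1$ are enemies of those of $S_2$, and the agents of $A_2$ are enemies of those of $S_1$.
All other pairs between $A$ and $S$ are friends.

Let $k$ be large and consider an NS partition of a typical set $M$.
From now on, the name of a class refers to its intersection with $M$.
With $\kappa:=k|M|/n\ge k/3$, each class $X$ then has size $c_X\kappa+o(k)$.
The agents of $A_0$ are twins and share a coalition $K$.

\begin{claim}
It holds that $A\subseteq K$.
\end{claim}

\begin{proof}
\renewcommand\qedsymbol{$\vartriangleleft$}
Suppose that $a\in A_1\cup A_2$ is in a coalition $C\ne K$.
Then, $|C\cap A|\le2k$.
Individual rationality implies $y(|C\cap S|-1)\le2kx$, and so $|C\cap S|\le3xk$.
Hence, $u_a(C)\le5x^2k$.
On the other hand, $|A_0|\ge9xyk$, and $a$ has at most $3xk$ enemies.
Thus, $u_a(K)\ge9x^2yk-3xyk\ge6x^2k$, and $a$ has a Nash deviation.
\end{proof}

Consequently, all agents outside $K$ belong to $S$, are alone, and have utility $0$.
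Let $s:=|K\cap S|$ and let $h_i$ be the utility of an agent of $S_i$ for the set $A$.
By Nash stability,
\begin{equation}\label{eq:capacity}
h_i\ge y(s-1)\ \text{ if } S_i\cap K\ne\emptyset,
\qquad\text{and}\qquad
h_i\le ys\ \text{ if } S_i\not\subseteq K.
\end{equation}
Let $\{i,j\}=\{1,2\}$ with $|A_i|>|A_j|$.
Then, $h_0\ge h_i$ and $h_i-h_j=(x+y)(|A_i|-|A_j|)>y$.
Moreover, both $h_i$ and $h_j$ equal $(36x^2y+x-y)\kappa+o(k)$.
So both $h_i/y-|S_0|$ and $h_j/y-|S_0|$ equal $(1+x/y)\kappa+o(k)$.
Since $1<1+x/y<3x$, we have
\begin{equation}\label{eq:room}
h_i\ge y(|S_0|+\kappa)\qquad\text{and}\qquad h_j<y(|S_0|+|S_i|).
\end{equation}

Suppose that $K$ contains an agent of $S_j$.
By \eqref{eq:capacity}, $h_0\ge h_i>h_j+y\ge ys$, and hence $S_0\cup S_i\subseteq K$.
But then $h_j\ge y(s-1)\ge y(|S_0|+|S_i|)$, contradicting \eqref{eq:room}.
Thus, $K\cap S_j=\emptyset$.
Finally, either $S_i\subseteq K$, or \eqref{eq:capacity} and \eqref{eq:room} give $s\ge|S_0|+\kappa$.
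In both cases, $|K\cap S_i|\ge\kappa\ge k/4$.
Taking $i=1$ and $i=2$ yields the two remaining properties of a switch.
\end{proof}

\subsection{Individual Stability}

Theorems~\ref{thm:main} and~\ref{thm:turnover} also provide IS partitions.
If agents can be neutral towards each other, then the weaker concept obeys the same lower bounds.

\begin{theorem}\label{thm:ISlower}
There is a switch for IS consisting of symmetric FENGs.
Hence, the three lower bounds of Lemma~\ref{lem:switch} hold for individual stability in these games.
\end{theorem}

\begin{proof}
Let $|A_0|=7k$ and $|A_1|=|A_2|=|S_1|=k$, and let $A:=A_0\cup A_1$.
The utility is $1$ within $A$, within $A_2$, and between $S_1$ and $A_1\cup A_2$.
It is $-1$ between $A$ and $A_2$, and $0$ otherwise.
Let $k$ be large and consider an IS partition of a typical set $M$.
As before, we intersect all classes with $M$ and set $\kappa:=k|M|/n$.

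If a coalition $C$ meets $A_2$, then individual rationality gives $|C\cap A|\le|C\cap(A_2\cup S_1)|$.
Together, such coalitions therefore contain at most $2\kappa+o(k)$ agents of $A$.
The remaining agents of $A_0$ are twins whose coalitions contain none of their enemies.
Hence, they share a coalition $K$ with $K\cap A_2=\emptyset$ and $|K\cap A_0|\ge5\kappa-o(k)$.
An agent of $A$ outside $K$ would have utility at most $|A_0\setminus K|+|A_1|+|S_1|\le4\kappa+o(k)$, and thus an individual deviation to $K$.
So $A\subseteq K$.

By the twin argument, the agents of $A_2$ now share a coalition $K'\ne K$.
An agent of $S_1$ has no enemies and values $K$ at $|A_1|$, $K'$ at $|A_2|$, and every other coalition at $0$.
Hence, $S_1\subseteq K$ if $|A_1|>|A_2|$, and $S_1\subseteq K'$ if $|A_1|<|A_2|$.
\end{proof}

Now take $n/d$ copies of such a game with $d$ agents each, with utility $0$ between different copies.
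An IS partition restricts to an IS partition of each copy, and its recourse is at least the sum of the recourses of the restrictions.
This gives an amortized lower bound of $\Omega(\sqrt d)$ under random arrival.
So Theorem~\ref{thm:main} is also optimal for sparse games up to a factor of $O(\sqrt{\log n})$.

The situation is different if there is only one nonnegative utility value.
Then, individual deviations only create coalitions of mutual friends, and the bound of \citet{DMC12} applies.
We include a short proof based on their view of deviations as moves between integer partitions.

\begin{proposition}\label{prop:cliques}
Let $x,y>0$.
In symmetric $\{x,-y\}$-ASHGs, individual stability can be maintained with recourse at most $2n\lceil\sqrt n\,\rceil$ under adversarial arrival.
In symmetric AEGs, the same holds for Nash stability.
\end{proposition}

\begin{proof}
Let each newcomer start alone, and perform individual deviations until none is left.
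Every coalition always consists of mutual friends, so every deviation leads from a coalition of some size $a$ to another one of size $b\ge a$.
Regard agents who have not yet arrived as singletons.
List the coalitions by nonincreasing size, and represent the $j$th one by the cells $(j,1),(j,2),\dots$, one for each member.
A deviation then replaces a cell $(j,a)$ by a cell $(j',b+1)$ with $j'<j$ and $j'(b+1)\le n$.

Let $q:=\lceil\sqrt n\,\rceil$ and give cell $(j,c)$ the weight $\min\{c,q\}-\min\{j,q\}$.
A deviation raises the total weight by at least $1$.
This is due to the first term if $a<q$, and due to the second term if $a\ge q$, because then $j'<q$.
The total weight always lies in $[-nq,nq]$, which proves the bound.
In an AEG, a coalition containing an enemy has negative value, so every IS partition is NS.
\end{proof}

Our last result shows that no algorithm improves on these uncoordinated deviations by more than a constant factor when an enemy outweighs a friend.
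We build about $\sqrt n$ coalitions with one contested agent for each pair of them.
Two arrivals then suffice for a coalition to overtake half of the others and take one agent from each.

\begin{theorem}\label{thm:cliques}
Let $y>x>0$ be fixed.
Maintaining individual stability under adversarial arrival requires recourse $\Omega(n^{3/2})$ in symmetric $\{x,-y\}$-ASHGs.
The same holds in symmetric AEGs.
\end{theorem}

\begin{proof}
Fix an integer $\beta\ge2y/(y-x)$.
For AEGs, where $x=1$ and $y=n\ge3$, we can take $\beta=3$.
Let $k$ be even.
The agents are disjoint groups $A_1,\dots,A_k$ of \emph{anchors} and one \emph{floater} $f_{ij}=f_{ji}$ for each pair of distinct $i,j\in[k]$.
Let $R_i:=A_i\cup\{f_{ij}\colon j\ne i\}$.
Two agents are friends if they lie in a common set $R_i$, and enemies otherwise.

\begin{claim}\label{cl:floaters}
Suppose that all floaters are present and that $a_i\ge2\beta k$ anchors of $A_i$ are present for each $i\in[k]$.
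In every IS partition, the present anchors of $A_i$ share a coalition $K_i\subseteq R_i$, and $f_{ij}\in K_i$ whenever $a_i>a_j$.
\end{claim}

\begin{proof}
\renewcommand\qedsymbol{$\vartriangleleft$}
Consider a coalition $C$ that contains an anchor $v\in A_i$ and an agent $w\notin R_i$.
These two are enemies.
Let $c$ be the number of their common friends in $C$.
Since $w$ lies in at most two of the sets $R_j$ and $R_i\cap R_j=\{f_{ij}\}$, we have $c\le2$, and all common friends are floaters in $R_i$.
By individual rationality, each of $v$ and $w$ has at least $\frac y{x+y}(|C|-1)$ friends in $C\setminus\{v,w\}$.
Hence,
\[
\frac{2y}{x+y}(|C|-1)\le|C|-2+c,
\qquad\text{that is,}\qquad
\frac{y-x}{x+y}(|C|-1)\le c-1.
\]
It follows that $c=2$ and $|C|\le\beta$.
As $R_i$ contains only $k-1$ floaters, fewer than $\beta k$ anchors of $A_i$ are in such coalitions.

The other present anchors of $A_i$ are in coalitions contained in $R_i$.
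There is only one coalition $K_i\subseteq R_i$, since otherwise a member of a smallest one could deviate to another.
Thus, $|K_i|\ge\beta k$.
An anchor of $A_i$ outside $K_i$ would be in a coalition of size at most $\beta$ and could deviate to $K_i$.
So $K_i$ contains all $a_i$ present anchors of $A_i$.

In a coalition without anchors, $f_{ij}$ has fewer than $2k$ friends and could deviate to $K_i$.
Hence, $f_{ij}\in K_i\cup K_j$.
If $f_{ij}\in K_i$, then stability requires $|K_i|-1\ge|K_j|$.
Therefore, $K_1,\dots,K_k$ have distinct sizes, and each floater is in the larger of its two possible coalitions.
This means that $|K_i|=a_i+r_i$, where $r_i$ is the number of indices $\ell$ with $|K_\ell|<|K_i|$.
If $|K_j|>|K_i|$, then $|K_j|-|K_i|\ge r_j-r_i$ because the sizes are distinct integers, and so $a_j\ge a_i$.
Consequently, $a_i>a_j$ implies $|K_i|>|K_j|$ and $f_{ij}\in K_i$.
\end{proof}

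The floaters arrive first.
They are followed by $2\beta k$ anchors of each $A_i$ with $i\le k/2$ and $2\beta k+1$ anchors of each $A_j$ with $j>k/2$.
Then, there are $k$ rounds, in each of which the groups $A_1,\dots,A_k$ receive two anchors each, in this order.
In total, $n=\Theta(k^2)$.

Consider any round and any $i\le k/2$.
For all $j>k/2$, we have $a_i=a_j-1$ just before the two anchors of $A_i$ arrive, and $a_i=a_j+1$ just afterwards.
By Claim~\ref{cl:floaters}, each of these $k/2$ floaters $f_{ij}$ is first together with the anchors of $A_j$ and then separated from them.
By $(*)$, the two arrivals cost at least $k/2$.
The recourse is therefore at least $k^3/4=\Omega(n^{3/2})$.
\end{proof}

\section{Conclusion}

We have measured how far stability is from being achievable online in symmetric additively separable hedonic games.
For bounded integer utilities, an adversary who controls the arrival order can force a linear number of reassignments per arrival for Nash stability.
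Under random arrival or long-run random turnover, the optimal number is the square root of the number of agents, up to the square root of a logarithm.
For individual stability with utility values $x$ and $-y$, where $y>x>0$, the square root is the exact order even under adversarial arrival.

Several questions remain open.
The first is whether the factor $\sqrt{\log n}$ can be removed.
It enters our proof only through the number of coalitions in Lemma~\ref{lem:gap}.
The second is whether the recourse bound of Theorem~\ref{thm:main} can be achieved in polynomial time for bounded utilities, as it can under turnover.
Finally, we do not know whether Proposition~\ref{prop:cliques} is tight for $y\le x$, which includes FEGs, or under random arrival.

\end{document}
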